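# On the limits of linear transformations for nearest neighbor classification of high dimension, low sample size data

Claude

*Autonomous unpublished manuscript*

**Abstract** When pairwise distances concentrate, nonlinear transformations based on inter-point distances let the nearest neighbor (NN) classifier separate high-dimensional classes that differ in location or in scale, with the training sample size $n$ held fixed. We ask how much of this a linear transformation can achieve when it is followed by Euclidean NN classification. We first construct one that succeeds whenever the locations differ. We then consider two equally likely normal classes with a common mean, whose variances differ by a factor of at most $\lambda$ in every direction. Here every linear transformation leaves a misclassification probability of at least $n^{1-\lambda}/2$, in any dimension, even if it is chosen with knowledge of the distributions. For spherical classes with variance ratio $\lambda$, balanced samples and dimension at least $16n$, we determine the optimum. If $n\to\infty$ and $n^{\lambda-1}\to\rho\in(1,\infty)$, the smallest NN misclassification probability converges to $\frac12\{1-(\rho-1)\rho^{-\rho/(\rho-1)}\}$. For $\lambda\le4$ and odd $k\le n/8$, majority voting among $k$ neighbors can be made asymptotically perfect if and only if $(\lambda-1)\sqrt k\log(en/k)\to\infty$.

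**Keywords** Gaussian measure · HDLSS data · Lower bounds · Metric learning · Misclassification probability · Scale problem · Voronoi cells

## 1 Introduction

The nearest neighbor (NN) classifier (Cover and Hart 1967) is sensitive to the concentration of pairwise distances in high dimension, low sample size (HDLSS) data. If the difference between the scales of two classes exceeds the difference between their locations, it ends up assigning all observations to the class with the smaller scale (Hall et al. 2005).

Dutta and Ghosh (2016) removed this defect with two nonlinear transformations. One replaces an observation by its average distances from the classes (TRAD), and the other by its distances from all training observations (TRIPD). When distances concentrate, any difference in location or scale then leads to perfect classification as the dimension $d$ grows (for TRIPD, with the $l_1$ norm in the transformed space). Two training observations from each class are enough.

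Consider their Example-4, in which the classes are $N_d(\mathbf 0,\mathbf I_d)$ and $N_d(\mathbf 0,0.81\mathbf I_d)$. For $d=500$ and $n=20$ training observations, they report a misclassification rate of 9.74% for their method. NN classification after random projection gave 49.03%, and after projection on principal components it gave 49.48%. These figures leave open whether a better linear map would have succeeded. There is much room for one, since for $d\ge n$ a linear map can send the training observations to any $n$ prescribed points. We will see that no linear map brings the error below 24.7% in this example, however large $d$ may be. To reach 1%, the best linear map needs more than 17 million training observations.

Linear transformations are a standard preprocessing step for NN classification. They include random projections (Fern and Brodley 2003), principal components (Deegalla and Boström 2006) and learned Mahalanobis metrics (Goldberger et al. 2005; Weinberger et al. 2006). Later HDLSS work has developed further nonlinear methods (Pal et al. 2016; Roy et al. 2022; Ghosh et al. 2024). The last of these papers observes that random projections and principal components are unsuitable for scale problems. We are not aware of an earlier lower bound for these problems that covers all linear transformations.

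This article determines how far the results of Dutta and Ghosh (2016) extend to linear transformations. Section 2 extends them to classes that differ in location, with arbitrary scales and hidden sub-classes. Section 3 gives dimension-free lower bounds for normal classes with a common mean. Section 4 shows that these bounds have the right order in spherical scale problems, and finds the exact limiting error when the number of neighbors is fixed. All proofs are in the Appendix.

## 2 A linear transformation for classes that differ in location

Let $\mathbf w_1,\dots,\mathbf w_n$ be independent labeled training observations, and let $\mathbf z$ be an independent test observation. In this section, $n$ is fixed and we make the following assumption.

(C1) *Each class is a mixture of finitely many sub-classes, and the training sample has at least two observations from each sub-class. For independent observations $\mathbf U$ and $\mathbf V$ from sub-classes $s$ and $t$,*
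$$\|\mathbf U-\mathbf V\|^2/d\xrightarrow{P}\sigma_s^2+\sigma_t^2+\nu_{st}^2\quad\text{as }d\to\infty,$$
*where $\sigma_s>0$ and $\nu_{ss}=0$. For $s\ne t$, either $\nu_{st}^2>0$ or $\sigma_s\ne\sigma_t$.*

The convergence in (C1) follows from the moment and mixing conditions of Dutta and Ghosh (2016), imposed on every pair of sub-classes. The sub-class memberships are not observed.

Write $D_{ij}=\|\mathbf w_i-\mathbf w_j\|/\sqrt d$. Join each index $i$ to an index $j\ne i$ that minimizes $\sum_{l\ne i,j}|D_{il}-D_{jl}|$, which is the dissimilarity of Pal et al. (2016). Call the connected components of the resulting graph *groups*, and let $g(j)$ be the group containing $j$.

For a group $g$, let $n_g\ge2$ be its size, $\bar{\mathbf w}_g$ its mean, and $\hat\sigma_g^2$ half the average of $D_{ij}^2$ over its pairs. Put
$$\kappa_g^2=\frac{\max_{g'}\hat\sigma_{g'}^2-\hat\sigma_g^2}{\hat\sigma_g^4(1-1/n_g)},\qquad 
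\mathbf A\mathbf x=\left(\frac{\mathbf x}{\sqrt d},\ \Big(\kappa_{g(j)}\frac{\langle\mathbf x,\mathbf w_j-\bar{\mathbf w}_{g(j)}\rangle}{d}\Big)_{1\le j\le n}\right).\tag{1}$$
The last $n$ co-ordinates lengthen the distances to training observations with small scale. In this way, (1) carries out a scale adjustment like that of Chan and Hall (2009) by a linear map.

**Theorem 1** *Suppose that (C1) holds, and that $\nu_{st}^2>0$ whenever the sub-classes $s$ and $t$ belong to different classes. Then the misclassification probability of the NN classifier applied after the transformation (1) converges to 0 as $d\to\infty$.*

A further projection on the span of the vectors $\mathbf A(\mathbf w_i-\mathbf w_1)$ does not change any nearest neighbor. So the transformed space can be taken to have dimension at most $n-1$.

## 3 Lower bounds for classes with a common mean

We now allow every linear transformation. The matrix $\mathbf A$ may have any number of rows. It may depend on the labeled training sample, on external randomization and on the true class distributions, but not on the test observation or its label.

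For $1\le k<n$, let $\mathcal N_k(\mathbf z)$ be the set of indices of the $k$ smallest Euclidean distances $\|\mathbf A\mathbf z-\mathbf A\mathbf w_i\|$. Ties are broken by an ordering of the indices that does not depend on $\mathbf z$. An *NN-LIN classifier* assigns a label that is a function of $\mathcal N_k(\mathbf z)$, and this function may depend on the same information as $\mathbf A$. Majority voting and voting with any other threshold are special cases.

Let $\Delta_k$ be the infimum of the misclassification probability over all NN-LIN classifiers. For odd $k$, let $\Delta_k^{\rm maj}\ge\Delta_k$ be the infimum over those that use majority voting. Thus $\Delta_1^{\rm maj}$ is the error of the usual NN classifier after the best linear transformation. Throughout, we write
$$L=\log(en/k).$$

(C2) *There are two equally likely classes $N_d(\boldsymbol\mu,\boldsymbol\Sigma_1)$ and $N_d(\boldsymbol\mu,\boldsymbol\Sigma_2)$. The dispersion matrices are positive definite, and $\lambda^{-1}\boldsymbol\Sigma_2\preceq\boldsymbol\Sigma_1\preceq\lambda\boldsymbol\Sigma_2$ for some $\lambda>1$.*

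**Theorem 2** *Under (C2), the following bounds hold for all $d$ and all $1\le k<n$.*

*(a)* $\displaystyle \Delta_k\ge\frac12\binom nk^{1-\lambda}$.

*(b)* $\displaystyle \Delta_k\ge\frac12\Big[1-\sqrt{1-\exp\{-70\,kL^2(\lambda-1)^2\}}\Big]$.

Neither bound involves $d$. So, for fixed $n$ and $\lambda$, no NN-LIN classifier is asymptotically perfect under (C2). In particular, the condition on the locations in Theorem 1 cannot be dropped.

Part (a) uses only the convexity of the regions on which $\mathcal N_k$ is constant. It shows that perfect classification requires $(\lambda-1)kL\to\infty$. Part (b) uses the faces of these regions, of all dimensions, and replaces $k$ by $\sqrt k$ in this requirement. The next section shows that $\sqrt k$ is correct.

## 4 The best linear transformation in scale problems

We now specialize to the spherical scale problem.

(C3) *Assumption (C2) holds with $\boldsymbol\Sigma_1=\lambda\sigma^2\mathbf I_d$ and $\boldsymbol\Sigma_2=\sigma^2\mathbf I_d$. There are $n/2$ training observations from each class, and $d\ge16n$.*

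### 4.1 Optimal rates

Take $\boldsymbol\mu=\mathbf 0$ and $\sigma=1$, without loss of generality, and fix $t\in(0,\sqrt n]$. With high probability, there is a map $\mathbf A$ into $\mathbb R^{n/2}$ with orthonormal rows that sends the $i$-th class-1 training observation to $2t$ times the $i$-th unit vector, and all class-2 training observations to the origin (Lemma 5).

The $i$-th class-1 observation is then closer to $\mathbf A\mathbf z$ than the origin exactly when the $i$-th co-ordinate of $\mathbf A\mathbf z$ exceeds $t$. So a vote among the neighbors counts exceedances of $t$ by independent normal variables. Suitable choices of $t$ match the lower bounds.

**Theorem 3** *Assume (C3).*

*(a) Let $\lambda>1$ be fixed, and let $n\to\infty$ with $k/n\to0$. Then*
$$\Delta_k=\exp\{-(\lambda-1+o(1))\,kL\}.$$
*For $k=1$, we also have $\Delta_1^{\rm maj}=n^{1-\lambda+o(1)}$.*

*(b) Let $1<\lambda\le4$, let $k\le n/8$ be odd, and put $\eta=(\lambda-1)L$. For a universal constant $c>0$,*
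$$\tfrac14\exp\{-70\,k\min(\eta,\eta^2)\}\le\Delta_k\le\Delta_k^{\rm maj}\le2\exp\{-c\,k\min(\eta,\eta^2)\}.$$
*Along any sequence of such problems, $\Delta_k^{\rm maj}\to0$ if and only if $(\lambda-1)\sqrt k\log(en/k)\to\infty$. If this quantity tends to 0, then $\Delta_k^{\rm maj}\to1/2$.*

Thus, when $\lambda$ is close to 1, a single neighbor needs a sample size exponential in $1/(\lambda-1)$. With $k$ proportional to $n$, a sample size of order $(\lambda-1)^{-2}$ is necessary and sufficient for a fixed small error.

### 4.2 The exact limit for a fixed number of neighbors

For fixed $k$, the transition from useless to perfect classification occurs when $n^{\lambda-1}$ is of constant order. Let $G_k$ have the gamma distribution with shape $k$ and unit scale. Define
$$\Psi_k(\rho)=\frac12\inf_{a>0}\{P(G_k\le a)+P(G_k>\rho a)\}\quad(1\le\rho<\infty),\qquad\Psi_k(\infty)=0.$$
By the monotone likelihood ratio property, this is the Bayes risk for distinguishing $G_k$ from $\rho G_k$ with one observation.

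**Theorem 4** *Assume (C3). Let $k$ be fixed, and let $n\to\infty$ with $n^{\lambda-1}\to\rho\in[1,\infty]$. Then $\Delta_k\to\Psi_k(\rho)$, and also $\Delta_1^{\rm maj}\to\Psi_1(\rho)$. For $1<\rho<\infty$,*
$$\Psi_1(\rho)=\tfrac12\big\{1-(\rho-1)\rho^{-\rho/(\rho-1)}\big\}.$$

The limit is attained by the transformation of Sect. 4.1, with the rule that chooses class-1 only when all $k$ neighbors belong to it. That rule uses only the $k$-th largest of $n/2$ independent projections. Theorem 4 says that no arrangement of the $n$ transformed points, in any dimension, does better in the limit. For $\rho=2$, 10 and 100, the limiting error of the best NN classifier is 37.5%, about 15.2% and about 2.7%, respectively.

## 5 Some discussions on the lower bounds

In Example-4 of Dutta and Ghosh (2016), we have $\lambda-1=19/81$. For $k=1$ and $n=20$, Theorem 2(a) gives $\Delta_1\ge\frac12\cdot20^{-19/81}>0.247$. It also shows that matching the reported rate of 9.74% requires $n>1000$, and that reaching 1% requires $n\ge50^{81/19}>1.7\times10^7$. In their Example-2, $\lambda=4$ and the bound is very small at $n=20$. So the bound does not explain the poor results of the two linear methods there.

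Dutta and Ghosh also use non-Euclidean norms in the transformed space. Our lower bounds cannot be extended to all such norms.

**Proposition 1** *Assume (C3), with $n$ and $\lambda$ fixed. There are linear transformations after which the NN classifier based on the $l_1$ norm has misclassification probability tending to 0 as $d\to\infty$.*

The closest mathematical work concerns a single polyhedron. Nazarov's argument bounds the Gaussian surface area of an intersection of $n$ half-spaces by $O(\sqrt{\log n})$ (see Nazarov 2003; Klivans et al. 2008). De et al. (2023) bound its total convex influence, which measures the rate of change of Gaussian measure under dilation, by $O(\log n)$. They also show that $2^{\Theta(\sqrt d)}$ half-spaces are necessary and sufficient to approximate the ball of Gaussian measure $1/2$ to a small constant accuracy. The scale $1/\log n$ in Theorem 4, and the use of nearly orthogonal half-spaces in Sect. 4.1, are already present in these works.

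A decision region of an NN-LIN classifier, however, is a union of up to $\binom nk$ polyhedra. Summing those bounds over the polyhedra gives neither the $\sqrt k$ threshold nor the exact limit. We instead expand the Gaussian measure of each dilated polyhedron over chains of its faces. The underlying decomposition is a mixed subdivision (cf. Huber and Sturmfels 1995). We treat the length of the chain as a random variable, in analogy with the intrinsic volume random variable of Lotz et al. (2018).

Other lower bounds for linear methods address different questions. Verma and Branson (2015) bound the excess loss of an estimated metric over the best metric, whereas our bounds apply to the best metric itself. Sao (2026) studies how well random projections preserve distances and neighbor rankings, whereas a supervised transformation need not preserve either.

## 6 Concluding remarks

For Euclidean NN classification under (C1), differences in location can always be exploited by a linear transformation. Pure differences in scale cannot, already for normal classes, and Theorems 3 and 4 measure the loss.

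Three restrictions should be kept in mind. The transformations in Sects. 4 and 5 use the true parameters, so they establish sharpness and are not proposed as practical methods. The lower bounds concern rules based on the set of neighbors, and do not cover votes weighted by distances or ranks. Finally, for $k>1$ the exact constants in Theorems 3(a) and 4 refer to the best voting rule. For majority voting, we have determined the exponent only up to a constant factor.

## Appendix: Proofs and mathematical details

We write $\gamma$ and $\phi$ for the standard normal measure and density on $\mathbb R^d$, $\bar\Phi$ for the univariate normal tail function, and KL for the Kullback–Leibler divergence.

*Proof of Theorem 1* If $i$ and $j$ are in the same sub-class, then $\sum_{l\ne i,j}|D_{il}-D_{jl}|\xrightarrow{P}0$. Suppose that they are in sub-classes $s\ne t$, and put $\zeta^2=\sigma_s^2+\sigma_t^2+\nu_{st}^2$. A second member of $s$ and a second member of $t$ together contribute $|\sqrt2\sigma_s-\zeta|+|\sqrt2\sigma_t-\zeta|$ to the limit, and this is positive by (C1).

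So, with probability tending to 1, each group lies within one sub-class. There are finitely many such groupings, and it suffices to argue for a fixed one.

Let the group $g$ lie in sub-class $t$, so that $\hat\sigma_g^2\xrightarrow{P}\sigma_t^2$. For $j,j'\in g$ and any $i$,
$$2\langle\mathbf z-\mathbf w_i,\mathbf w_j-\mathbf w_{j'}\rangle=\|\mathbf z-\mathbf w_{j'}\|^2-\|\mathbf z-\mathbf w_j\|^2+\|\mathbf w_i-\mathbf w_j\|^2-\|\mathbf w_i-\mathbf w_{j'}\|^2.$$
Dividing by $2d$ and averaging over $j'\in g$ gives
$$\langle\mathbf z-\mathbf w_i,\mathbf w_j-\bar{\mathbf w}_g\rangle/d\xrightarrow{P}-\sigma_t^2\big(1_{\{i=j\}}-1_{\{i\in g\}}/n_g\big).$$
The squares of these limits, summed over $j\in g$, equal $\sigma_t^4(1-1/n_g)1_{\{i\in g\}}$. Hence, if $\mathbf z$ is from sub-class $s$ and $\mathbf w_i$ is from sub-class $t$,
$$\|\mathbf A\mathbf z-\mathbf A\mathbf w_i\|^2\xrightarrow{P}\sigma_s^2+\max_{t'}\sigma_{t'}^2+\nu_{st}^2.$$
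The limit is smallest exactly when $\nu_{st}=0$, and every such sub-class $t$ belongs to the class of $\mathbf z$. □

### The cells of the neighbor set

Given the training sample and $\mathbf A$, the set $\mathcal N_k(\mathbf z)$ consists of the indices of the $k$ largest values of the affine functions $2\langle\mathbf A\mathbf z,\mathbf A\mathbf w_i\rangle-\|\mathbf A\mathbf w_i\|^2$. If $p_1$ and $p_2$ are its conditional distributions in the two classes, the conditional error of any NN-LIN classifier is at least
$$\tfrac12\sum_S\min\{p_1(S),p_2(S)\}.\tag{2}$$
It is therefore enough to bound (2) for arbitrary fixed affine functions $h_1,\dots,h_n$ and a fixed tie-breaking order. For each $S$ such that $\{\mathcal N_k=S\}$ has positive Lebesgue measure, define the *cell*
$$C_S=\{\mathbf z:h_i(\mathbf z)\ge h_j(\mathbf z)\text{ for all }i\in S,\ j\notin S\}.$$
All faces below are non-empty, and a cell is its own face of codimension 0.

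**Lemma 1** *Each cell $C_S$ equals $\{\mathcal N_k=S\}$ up to a null set. The total number of faces of codimension $m$, over all cells, is at most $k\binom nk\binom nm\le n^{k+m}$.*

*Proof of Lemma 1* Clearly $\{\mathcal N_k=S\}\subseteq C_S$. Outside finitely many hyperplanes, $h_i(\mathbf z)=h_j(\mathbf z)$ only if the two functions are identical. Since $S$ occurs, every identical pair with $i\in S$ and $j\notin S$ is resolved in favor of $i$. This proves the first claim.

Let $F$ be a face of $C_S$ of codimension $m\ge1$. Its affine hull is cut out by the defining inequalities that hold with equality throughout $F$. Let $T$ be the set of indices appearing in these equalities. On $F$, each $h_j$ with $j\in T$ equals $\min_{i\in S}h_i$.

So, for any one $i\in T\cap S$, the affine hull is $\{h_j=h_i\text{ for all }j\in T\}$, and $m$ of these equations suffice. The face $F=C_S\cap\operatorname{aff}F$ is thus determined by $S$, the index $i\in S$ and $m$ further indices. □

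The next lemma is a standard Gaussian shift argument, and we claim no novelty for it.

**Lemma 2** *If $C$ is closed and convex and $t\ge1$, then $\gamma(tC)\ge\gamma(C)^{t^2}$.*

*Proof of Lemma 2* Assume $\gamma(C)>0$, and let $\mathbf c\in C$ be the mean of $\gamma$ conditioned on $C$. For every real $a$, Jensen's inequality gives
$$\gamma(C+a\mathbf c)=\int_Ce^{-a\langle\mathbf x,\mathbf c\rangle-a^2\|\mathbf c\|^2/2}\,d\gamma(\mathbf x)\ge\gamma(C)\,e^{-(2a+a^2)\|\mathbf c\|^2/2}.$$
Taking $a=-1$ shows that $e^{-\|\mathbf c\|^2/2}\ge\gamma(C)$. Now take $a=t-1$ and use $tC\supseteq C+(t-1)\mathbf c$. □

### An expansion over chains of faces

For a face $F$, let $\mathbf c_F$ be the point of $F$ closest to the origin. A *chain* in a polyhedron $C$ is a sequence $\mathbf F=(F_0,\dots,F_m)$ with $m\ge0$, where $F_0=C$ and each $F_i$ is a facet of $F_{i-1}$. Put
$$\mathbf c_i=\mathbf c_{F_i},\qquad H(\mathbf F)=\prod_{i=1}^m\operatorname{dist}(\mathbf c_{i-1},\operatorname{aff}F_i).$$
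Let $\mathcal T_m(\tau)=\{(s_0,\dots,s_m):s_i\ge0,\ \sum s_i=\tau\}$, with the measure $d\mathbf s=ds_1\cdots ds_m$. Integrals over a polyhedron use Lebesgue measure on its affine hull. Zero-dimensional integrals are evaluations.

**Lemma 3** *For every non-empty polyhedron $C$, every $\tau>0$ and every measurable $f\ge0$,*
$$\int_{(1+\tau)C}f=\sum_{\mathbf F}H(\mathbf F)\int_{F_m}\int_{\mathcal T_m(\tau)}f\Big(\mathbf x+\sum_{i=0}^ms_i\mathbf c_i\Big)\,d\mathbf s\,d\mathbf x.$$

*Proof of Lemma 3* We use induction on the dimension of $C$. The claim is immediate for a point.

In general, write $K=C-\mathbf c_C$, within its linear span, as $\{\mathbf v:\langle\mathbf n_F,\mathbf v\rangle\le a_F\text{ for all facets }F\text{ of }C\}$. Here $\|\mathbf n_F\|=1$ and $a_F=\operatorname{dist}(\mathbf c_C,\operatorname{aff}F)$. For $\mathbf v\in(1+\tau)K\setminus K$, define $s\in(0,\tau]$ by
$$1+s=\max_{F:\,a_F>0}\langle\mathbf n_F,\mathbf v\rangle/a_F.$$
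Outside a null set the maximizing facet $F$ is unique, and $\mathbf v\in(1+s)(F-\mathbf c_C)$. Conversely, each such slice lies in $(1+\tau)K\setminus K$. For fixed $F$, the slices are parallel and lie at heights $(1+s)a_F$. Translating by $(1+\tau)\mathbf c_C$, we obtain
$$\int_{(1+\tau)C}f=\int_Cf(\mathbf x+\tau\mathbf c_C)\,d\mathbf x+\sum_Fa_F\int_0^\tau\int_{(1+s)F}f(\mathbf x+(\tau-s)\mathbf c_C)\,d\mathbf x\,ds.$$
The first term corresponds to the chain with $m=0$. Applying the induction hypothesis to each facet, with $s_0=\tau-s$, gives the other terms. □

Consider the space of tuples $(S,\mathbf F,\mathbf x,\mathbf u)$, where $\mathbf F$ is a chain in $C_S$, $\mathbf x\in F_m$ and $\mathbf u\in\mathcal T_m(1)$. Put $\mathbf y=\sum_iu_i\mathbf c_i$. For $\tau>0$, define
$$dQ_\tau=\tau^m\,\phi(\mathbf x+\tau\mathbf y)\,H(\mathbf F)\,d\mathbf u\,d\mathbf x.\tag{3}$$
The dilated cells $(1+\tau)C_S$ tile $\mathbb R^d$. So Lemma 3, with $\mathbf s=\tau\mathbf u$, shows that $Q_\tau$ is a probability measure under which
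$$\mathbf Z:=\mathbf x+\tau\mathbf y\sim N_d(\mathbf 0,\mathbf I_d),\qquad S\text{ has distribution }q_\tau(S):=\gamma((1+\tau)C_S).$$

Let $\mathbf e_F=\mathbf c_F/\|\mathbf c_F\|$, with $\mathbf e_F=\mathbf 0$ if $\mathbf c_F=\mathbf 0$. Every $\mathbf v\in F$ satisfies $\langle\mathbf v,\mathbf c_F\rangle\ge\|\mathbf c_F\|^2$. Since the faces in a chain are nested, this gives $\langle\mathbf c_i,\mathbf c_j\rangle\ge0$ and $\beta_i:=\langle\mathbf x,\mathbf c_i\rangle\ge\|\mathbf c_i\|^2$ for all $i,j$. Consequently $\|\mathbf c_i\|\le\langle\mathbf Z,\mathbf e_{F_i}\rangle$, and
$$\|\mathbf c_i\|^2\le\beta_i\le\langle\mathbf Z,\mathbf c_i\rangle\le\langle\mathbf Z,\mathbf e_{F_i}\rangle^2\qquad(0\le i\le m).\tag{4}$$

Finally, for any chosen $\tau>0$, we may divide all cells by $(1+\tau)\sqrt\lambda$. This produces the cells of another family of affine functions. If $Q$ is built from these rescaled cells, the distributions of the original $\mathcal N_k$ under $N_d(\mathbf 0,\lambda\mathbf I_d)$ and $N_d(\mathbf 0,\mathbf I_d)$ are, respectively,
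$$q_\tau\ \text{ and }\ q_{\tau'},\qquad\text{where }1+\tau'=(1+\tau)\sqrt\lambda.\tag{5}$$

**Lemma 4** *If $p$ and $p'$ are the distributions of $\mathcal N_k$ under $N_d(\mathbf 0,\lambda\mathbf I_d)$ and $N_d(\mathbf 0,\mathbf I_d)$, with $\lambda>1$, then $\mathrm{KL}(p\,\|\,p')\le35\,kL^2(\lambda-1)^2$.*

*Proof of Lemma 4* Use (5) with $\tau=1/(8L)$, and take all expectations under $Q_\tau$. Let $M=\max_{i\le m}\langle\mathbf Z,\mathbf e_{F_i}\rangle^2$, which is integrable because there are finitely many faces. By (4),
$$\|\mathbf y\|^2\le M,\qquad0\le\langle\mathbf Z,\mathbf y\rangle\le M.$$
From (3), for every $\delta>-\tau$,
$$\mathrm{KL}(Q_\tau\|Q_{\tau+\delta})=-E(m)\log(1+\delta/\tau)+\delta\,E\langle\mathbf Z,\mathbf y\rangle+\tfrac12\delta^2E\|\mathbf y\|^2.\tag{6}$$
This is non-negative and vanishes at $\delta=0$, so its derivative vanishes there. Hence
$$E(m)=\tau\,E\langle\mathbf Z,\mathbf y\rangle\le\tau\,E(M).\tag{7}$$

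We next bound $E(M)$ in terms of $E(m)$. Since $F_i$ has codimension $i\le m$,
$$(k/n)^me^{M/4}\le\sum_F(k/n)^{\operatorname{codim}F}\exp\{\langle\mathbf Z,\mathbf e_F\rangle^2/4\},$$
where the sum runs over all faces of all cells. By Lemma 1, the right side has mean at most
$$\sqrt2\,k\binom nk(1+k/n)^n\le e^{kL+2k}\le e^{3kL}.$$
Jensen's inequality and (7) now give $E(M)\le12kL+4L\,E(m)\le12kL+E(M)/2$. Thus $E(M)\le24kL$.

Take $\delta=\tau'-\tau=(1+\tau)(\sqrt\lambda-1)\le\frac9{16}(\lambda-1)$. Using (6), (7) and $v-\log(1+v)\le v^2/2$ for $v\ge0$, we get
$$\mathrm{KL}(Q_\tau\|Q_{\tau'})\le\tfrac12\delta^2(\tau^{-1}+1)E(M)\le108\,kL^2\delta^2\le35\,kL^2(\lambda-1)^2.$$
Passing to the marginal distributions of $S$ cannot increase the divergence. □

*Proof of Theorem 2* Diagonalize $\boldsymbol\Sigma_1$ and $\boldsymbol\Sigma_2$ simultaneously, and take the larger of the two entries in each co-ordinate. This gives a matrix $\boldsymbol\Sigma_0$ with $\boldsymbol\Sigma_j\preceq\boldsymbol\Sigma_0\preceq\lambda\boldsymbol\Sigma_j$ for $j=1,2$. Let $p_0$ be the distribution of $\mathcal N_k$ under $N_d(\boldsymbol\mu,\boldsymbol\Sigma_0)$.

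Fix $j\in\{1,2\}$, and choose $\mathbf B$ with $\mathbf B\mathbf B^T=(\boldsymbol\Sigma_0-\boldsymbol\Sigma_j)/(\lambda-1)\preceq\boldsymbol\Sigma_j$. Let $\boldsymbol\xi\sim N_d(\boldsymbol\mu,\boldsymbol\Sigma_j-\mathbf B\mathbf B^T)$ be independent of $\mathbf g$. Then $\boldsymbol\xi+\mathbf B\mathbf g$ has dispersion $\boldsymbol\Sigma_0$ if $\mathbf g\sim N_d(\mathbf 0,\lambda\mathbf I_d)$, and dispersion $\boldsymbol\Sigma_j$ if $\mathbf g\sim N_d(\mathbf 0,\mathbf I_d)$.

Given $\boldsymbol\xi$, the functions $h_i(\boldsymbol\xi+\mathbf B\mathbf g)$ are affine in $\mathbf g$. So Lemmas 1, 2 and 4 apply conditionally. Averaging over $\boldsymbol\xi$, by convexity of $v\mapsto v^\lambda$ and joint convexity of KL, gives
$$p_j(S)\ge p_0(S)^\lambda,\qquad\mathrm{KL}(p_0\|p_j)\le K:=35\,kL^2(\lambda-1)^2.$$

The first inequality shows that (2) is at least $\frac12\sum_Sp_0(S)^\lambda\ge\frac12\binom nk^{1-\lambda}$. This proves (a).

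By the second inequality and Jensen's inequality,
$$\sum_S\sqrt{p_1(S)p_2(S)}\ge\exp\{-\tfrac12\mathrm{KL}(p_0\|p_1)-\tfrac12\mathrm{KL}(p_0\|p_2)\}\ge e^{-K}.$$
The Cauchy–Schwarz inequality gives $\frac12\sum|p_1-p_2|\le\{1-(\sum\sqrt{p_1p_2})^2\}^{1/2}$. Since $\sum\min(p_1,p_2)=1-\frac12\sum|p_1-p_2|$, part (b) follows. □

### Attainability

Under (C3), we take $\boldsymbol\mu=\mathbf 0$ and $\sigma=1$. Let $\mathbf W$ be the $d\times n$ matrix of training observations, with class-1 listed first.

**Lemma 5** *Assume (C3). Let $\mathbf V$ be a $q\times n$ matrix with $q\le d-n$ and operator norm at most $\sqrt d/2$. With probability at least $1-e^{-d/32}$, there is a matrix $\mathbf A$ with $\mathbf A\mathbf W=\mathbf V$ and $\mathbf A\mathbf A^T=\mathbf I_q$.*

*Proof of Lemma 5* The smallest singular value of a $d\times n$ standard normal matrix is at least $\sqrt d-\sqrt n-v$ with probability at least $1-e^{-v^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Multiplying some columns by $\sqrt\lambda$ cannot decrease it. Taking $v=\sqrt d/4$, the smallest singular value of $\mathbf W$ is at least $\sqrt d/2$ with the stated probability.

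On this event, $\mathbf B=\mathbf V(\mathbf W^T\mathbf W)^{-1}\mathbf W^T$ has operator norm at most 1. Choose a $q\times d$ matrix $\mathbf U$ with orthonormal rows and $\mathbf U\mathbf W=\mathbf 0$. Then $\mathbf A=\mathbf B+(\mathbf I_q-\mathbf B\mathbf B^T)^{1/2}\mathbf U$ has both properties. □

Apply Lemma 5 with $\mathbf V=2t[\mathbf I_{n/2},\mathbf 0]$, where $0<t\le\sqrt n$. For a test observation from class-$j$, let $T_j$ count the co-ordinates of $\mathbf A\mathbf z$ that exceed $t$. Then
$$T_1\sim\mathrm{Bin}\big(n/2,\bar\Phi(t/\sqrt\lambda)\big),\qquad T_2\sim\mathrm{Bin}\big(n/2,\bar\Phi(t)\big).$$
If $k\le n/2$, exactly $\min(k,T_j)$ of the $k$ neighbors belong to class-1, almost surely. So, for $1\le r\le k$, the rule that chooses class-1 when at least $r$ neighbors belong to it has error at most
$$\tfrac12P(T_1<r)+\tfrac12P(T_2\ge r)+e^{-n/2}.\tag{8}$$

We use two standard estimates. Since $\phi(v)/\bar\Phi(v)\ge v$ in one dimension,
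$$\bar\Phi(v)\le\bar\Phi(u)\,e^{-(v^2-u^2)/2}\qquad(0\le u\le v).\tag{9}$$
Also, if a binomial variable $T$ has mean $re^v$, then Chernoff's bound $\exp\{-r(e^v-1-v)\}$ applies to $P(T\le r)$ when $v\ge0$, and to $P(T\ge r)$ when $v\le0$.

*Proof of Theorem 3(a)* The lower bound follows from Theorem 2(a) and $\binom nk\le e^{kL}$.

For the upper bound, take $r=k$ and choose $t$ so that $E(T_1)=kL^2$. As $k/n\to0$, we have $L\to\infty$ and $t^2\sim2\lambda L$. So $0<t\le\sqrt n$ eventually. By (9),
$$E(T_2)\le k\exp\{-(\lambda-1+o(1))L\}.$$
Chernoff's bound gives
$$P(T_1<k)\le e^{-(1+o(1))kL^2},\qquad P(T_2\ge k)\le e^{-(\lambda-1+o(1))kL}.$$
Since $kL=o(n)$, the result follows from (8). For $k=1$, this rule is the usual NN classifier. □

*Proof of Theorem 3(b)* Theorem 2 gives $\Delta_k\ge\frac12e^{-k\eta}$ and, since $1-\sqrt{1-v}\ge v/2$, also $\Delta_k\ge\frac14e^{-70k\eta^2}$. This proves the lower bound.

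For the upper bound, take $r=(k+1)/2$ and put $\pi=2r/n\in[2/n,1/4]$. Define $t_0$ by $\bar\Phi(t_0)=\pi$. Standard normal tail bounds give $c_1\log(1/\pi)\le t_0^2\le2\log(1/\pi)$. Also $\log(1/\pi)\ge\log\{n/(2k)\}\ge c_2L$. Here and below, the $c_i$ are positive universal constants.

Set $t=\lambda^{1/4}t_0$, so that $t^2\le4\log(n/2)\le n$. By (9),
$$E(T_1)\ge re^v,\qquad E(T_2)\le re^{-v},\qquad\text{where }v=\tfrac12t_0^2(1-\lambda^{-1/2})\ge c_3\eta.$$
Both $e^v-1-v$ and $e^{-v}-1+v$ increase with $v\ge0$ and are at least $\min(v,v^2)/3$. So both probabilities in (8) are at most $\exp\{-c_4k\min(\eta,\eta^2)\}$. Since $k\eta\le3kL\le3n$, the last term in (8) is at most $e^{-k\eta/6}$. This proves the upper bound.

Finally, $k\min(\eta,\eta^2)\to\infty$ if and only if $\eta\sqrt k\to\infty$. If $\eta\sqrt k\to0$, Theorem 2(b) gives $\liminf\Delta_k^{\rm maj}\ge1/2$, and $\mathbf A=\mathbf 0$ has error exactly $1/2$. □

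### The exact limit

The next lemma adapts the classical idea of uniformization of Markov chains. The usual Poisson clock is replaced by a linear birth process.

**Lemma 6** *Let $\Lambda>0$, and suppose that $0\le\beta_i\le\Lambda(k+i)$ for $0\le i\le m$. There are $\alpha_j\ge0$, not depending on $\tau$, such that*
$$I_{\boldsymbol\beta}(\tau):=\int_{\mathcal T_m(\tau)}e^{-\sum_is_i\beta_i}\,d\mathbf s=\theta^k\sum_{j\ge m}\alpha_j(1-\theta)^j\quad\text{for all }\tau>0,\qquad\text{where }\theta=e^{-\Lambda\tau}.$$

*Proof of Lemma 6* By scaling, assume $\Lambda=1$. Write $I_m$ for the integral formed from $\beta_0,\dots,\beta_m$, and put $I_m(\tau)=\theta^kY_m(v)$ with $v=1-\theta$. Then $Y_0(v)=(1-v)^{-(k-\beta_0)}$ has non-negative Taylor coefficients.

For $m\ge1$, the function $I_m$ is the convolution of $I_{m-1}$ with $e^{-\beta_m\tau}$. So $I_m'+\beta_mI_m=I_{m-1}$ and $I_m(0)=0$. Equivalently,
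$$(1-v)Y_m'+(\beta_m-k)Y_m=Y_{m-1},\qquad Y_m(0)=0.$$
By induction, this linear equation has an analytic solution in $|v|<1$. If $\alpha_j$ and $\tilde\alpha_j$ are the coefficients of $Y_m$ and $Y_{m-1}$, then
$$(j+1)\alpha_{j+1}=(k+j-\beta_m)\alpha_j+\tilde\alpha_j,\qquad\alpha_0=0.$$
The $\tilde\alpha_j$ are non-negative and vanish for $j<m-1$. So $\alpha_j=0$ for $j<m$, and $\alpha_m\ge0$. For $j\ge m$ we have $k+j-\beta_m\ge0$, so all later coefficients are non-negative too. □

*Proof of Theorem 4* We begin with the upper bound. Fix $a>0$, take $r=k$, and choose $t$ so that $E(T_2)=a$. Then $t^2\sim2\log n$, and (9) gives $\liminf E(T_1)\ge\rho a$. By Poisson approximation, the upper limit of (8) is at most
$$\tfrac12\{P(G_k\le a)+P(G_k>\rho a)\}.$$
Taking the infimum over $a$ gives $\limsup\Delta_k\le\Psi_k(\rho)$. For $k=1$, the same bound holds for $\Delta_1^{\rm maj}$.

For the lower bound, we may assume $\rho<\infty$. Consider any sequence of families of affine functions. Put
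$$\Lambda=2\log n+2\sqrt{\log n}.$$
Fix $b>0$, and rescale the cells as in (5) with $\tau=\tau_1:=b/\Lambda$. The two distributions in (2) are then $q_{\tau_1}$ and $q_{\tau_2}$, where $\Lambda\tau_2\to b+\log\rho$.

*Step 1: Discarding chains with large rates.* Call $(S,\mathbf F,\mathbf x)$ *good* if $\beta_i\le\Lambda(k+i)$ for all $i\le m$. This condition does not involve $\tau$. By (4), Lemma 1 and the bound $2\bar\Phi(v)\le e^{-v^2/2}$, for every $\tau>0$,
$$Q_\tau(\text{not good})\le\sum_{i\ge0}n^{k+i}e^{-\Lambda(k+i)/2}=\sum_{i\ge0}e^{-(k+i)\sqrt{\log n}}\to0.\tag{10}$$

*Step 2: Removing the quadratic term.* Let $R_\tau$ be the measure on good triples with density $H(\mathbf F)\phi(\mathbf x)I_{\boldsymbol\beta}(\tau)$. We have
$$\phi\Big(\mathbf x+\sum s_i\mathbf c_i\Big)=\phi(\mathbf x)\exp\Big\{-\sum s_i\beta_i-\tfrac12\Big\|\sum s_i\mathbf c_i\Big\|^2\Big\}.$$
On good triples, (4) gives $\|\sum s_i\mathbf c_i\|^2\le\tau^2\Lambda(k+m)$. After integrating out $\mathbf u$, we therefore have, on good triples,
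$$e^{-\tau^2\Lambda(k+m)/2}\,dR_\tau\le dQ_\tau\le dR_\tau.\tag{11}$$

With $\theta=e^{-\Lambda\tau}$, Lemma 6 yields $I_{\boldsymbol\beta}(2\tau)\ge\theta^k(1+\theta)^mI_{\boldsymbol\beta}(\tau)$. Since $Q_{2\tau}$ is a probability measure, (11) applied at $2\tau$ gives
$$\int\theta^k(1+\theta)^me^{-2\tau^2\Lambda(k+m)}\,dR_\tau\le1.$$
Suppose that $\Lambda\tau$ tends to a finite positive limit. Then $\theta$ stays away from 0 and $\tau^2\Lambda\to0$. The last inequality thus bounds an exponential moment of $m$, so $\int(k+m)\,dR_\tau$ stays bounded. By (10) and (11),
$$\sum_S|q_\tau(S)-R_\tau(S)|\le Q_\tau(\text{not good})+\tfrac12\tau^2\Lambda\int(k+m)\,dR_\tau\to0.\tag{12}$$

*Step 3: Comparison with a negative binomial observation.* The coefficients in Lemma 6 are polynomials in the $\beta_i$, and hence measurable. Integrating that lemma gives
$$R_\tau(S)=\sum_{j\ge0}\omega_j(S)\,\theta^k(1-\theta)^j,$$
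where the $\omega_j(S)\ge0$ depend on $n$ but not on $\tau$. Put $\omega_j=\sum_S\omega_j(S)$.

Applying (12) with any fixed $\theta\in(0,1)$ shows that $\sum_j\omega_jv^j\to(1-v)^{-k}$ for every $v\in(0,1)$. These series have non-negative coefficients, so they are eventually bounded on each compact subset of the unit disc. Vitali's theorem gives $\omega_j\to\binom{k+j-1}j$ for each $j$.

With $\theta_i=e^{-\Lambda\tau_i}$,
$$\sum_S\min_{i=1,2}R_{\tau_i}(S)\ge\sum_j\omega_j\min_{i=1,2}\theta_i^k(1-\theta_i)^j.$$
Here $\theta_1\to\vartheta_1=e^{-b}$ and $\theta_2\to\vartheta_2=e^{-b}/\rho$. So (12) and Fatou's lemma give
$$\liminf\sum_S\min_{i=1,2}q_{\tau_i}(S)\ge\sum_j\min_{i=1,2}\binom{k+j-1}j\vartheta_i^k(1-\vartheta_i)^j.\tag{13}$$

The right side is twice the Bayes risk for distinguishing two negative binomial distributions. The one with parameter $\vartheta$ is the distribution of a Poisson variable with random mean $(\vartheta^{-1}-1)G_k$. Observing that mean instead cannot increase the Bayes risk. Hence the right side of (13) is at least
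$$2\,\Psi_k\!\left(\frac{\rho e^b-1}{e^b-1}\right).$$
The function $\Psi_k$ is continuous on $[1,\infty)$ by Scheffé's lemma. Letting $b\to\infty$ shows that the lower limit of (2) is at least $\Psi_k(\rho)$. Since the sequence of affine families was arbitrary, this holds for the infimum of (2) over all families, and so $\liminf\Delta_k\ge\Psi_k(\rho)$.

For $k=1$ and $1<\rho<\infty$, the function $1-e^{-a}+e^{-\rho a}$ is minimized at $a=\log\rho/(\rho-1)$. This gives the stated formula. □

*Proof of Proposition 1* For a standard normal variable $X$, symmetry gives
$$\psi(s):=E|sX-1|-E|sX|=E(1-s|X|)_+,$$
which is strictly decreasing in $s>0$. Choose $b$ with $\psi(\sqrt\lambda)<b<\psi(1)$, and let $q=\lfloor d^{1/4}\rfloor$.

Let the class-1 columns of $\mathbf V$ be $\mathbf v_1=(1,\dots,1)^T\in\mathbb R^q$, and let its class-2 columns be $\mathbf v_2=(qb,0,\dots,0)^T$. The operator norm of $\mathbf V$ is $O(q)=o(\sqrt d)$, so Lemma 5 applies for large $d$. The co-ordinates of $\mathbf A\mathbf z$ are then independent $N(0,s^2)$, with $s=\sqrt\lambda$ in class-1 and $s=1$ in class-2. Therefore
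$$\frac{\|\mathbf A\mathbf z-\mathbf v_1\|_1-\|\mathbf A\mathbf z\|_1}q\xrightarrow{P}\psi(s),\qquad\frac{\|\mathbf A\mathbf z-\mathbf v_2\|_1-\|\mathbf A\mathbf z\|_1}q\xrightarrow{P}b.$$
By the choice of $b$, the nearest neighbor has the correct label with probability tending to 1. □
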